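\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hg}{\widehat\gamma}
\DeclareMathOperator{\sign}{sign}

\title{The Implicit Bias of Adam on Separable Data\\ for All Momentum Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
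On linearly separable data, full-batch Adam is known to maximize the $\ell_\infty$-margin when $\beta_1\le\beta_2$ and the learning rates decrease regularly to zero. We remove both restrictions. For $\beta_1^2<\beta_2$ and every vanishing, non-summable schedule, Adam reaches at least the fraction
\[
\sqrt{1-\frac{(\beta_1-\beta_2)^2}{\beta_2(1-\beta_1)^2}}
\]
of the maximum margin. We prove that this is the exact worst case for every such pair $(\beta_1,\beta_2)$. Monotone schedules raise it to one when $\beta_1\le\beta_2$ and leave it unchanged when $\beta_1>\beta_2$. When $\beta_1^2\ge\beta_2$, no positive fraction is guaranteed. For almost every separable data set and all $\beta_1^2<\beta_2$, we further show that Adam converges in direction to one of finitely many explicit classifiers. The limit is the maximum margin classifier whenever $(\beta_1,\beta_2)$ lies in a data-dependent neighborhood of the diagonal.
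\end{abstract}

\section{Introduction}
Adam \citep{kingma} is a standard method for training neural networks. It divides a moving average of the gradients, with parameter $\beta_1$, by the root of a moving average of their squares, with parameter $\beta_2$. These two parameters and the learning rate schedule are routinely tuned. It is therefore natural to ask how they affect the \emph{implicit bias} of Adam, that is, its choice among the many models that fit the training data.

For linear classification of separable data, \citet{zhang} proved that Adam without a stability constant maximizes the $\ell_\infty$-margin. Their theorem requires $\beta_1\le\beta_2$, a non-increasing schedule that obeys a further regularity condition, and an initial gradient without zero entries. It has since been extended to multiclass problems \citep{fan25} and, in continuous time, to smooth homogeneous networks \citep{gv26a}. \citet{fan26} described the trajectory under a small positive stability constant, and left open whether their results hold beyond $\beta_1\le\beta_2$. To our knowledge, every existing $\ell_\infty$-margin theorem for Adam assumes this ordering.

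In this paper, we determine the exact margin guarantee of Adam with and without these restrictions. Let $\hg(w)$ be the normalized $\ell_\infty$-margin of $w$, and let $\gamma$ be its maximum.

\begin{theorem}[Summary of Theorems~\ref{thm:margin} and~\ref{thm:tight}]\label{thm:informal}
For $\beta_1^2<\beta_2$, let $1/\alpha=\big(1-\frac{(\beta_1-\beta_2)^2}{\beta_2(1-\beta_1)^2}\big)^{1/2}$. Run Adam on the logistic or exponential loss with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. The infimum of $\liminf_t\hg(w_t)/\gamma$ over separable data sets, initializations and schedules is as follows.
\[
\begin{array}{l|cccc}
&\beta_1<\beta_2&\beta_1=\beta_2&\beta_2<\beta_1<\sqrt{\beta_2}&\beta_1\ge\sqrt{\beta_2}\\\hline
\text{non-increasing schedules}&1&1&1/\alpha&\le0\\
\text{all schedules}&1/\alpha&1&1/\alpha&\le0
\end{array}
\]
\end{theorem}

Under its additional assumptions, the theorem of \citet{zhang} gives the first two entries of the first row. Our contributions are the following.
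\begin{itemize}[leftmargin=*]
\item We prove a margin bound for all $\beta_1^2<\beta_2$, all vanishing non-summable schedules and all initializations. Its error term is $O\big((1+\sum_{\tau<t}\eta_\tau^2)/\sum_{\tau<t}\eta_\tau\big)$.
\item We prove that the constant $1/\alpha$ is optimal, using at most three data points in the plane. For $\beta_1>\beta_2$, this holds for the standard schedules $(t+2)^{-a}$. For $\beta_1<\beta_2$, it holds on an open set of initializations, for schedules of order $\Theta(t^{-a})$ with a periodic factor. At the default $(\beta_1,\beta_2)=(0.9,0.999)$, we have $1/\alpha\approx0.14$.
\item For data in general position, we prove that Adam converges in direction for all $\beta_1^2<\beta_2$, and we list the possible limits. This extends \emph{exact} margin maximization to a data-dependent range of $\beta_1>\beta_2$ and to non-monotone schedules. If nonzero initial moments are allowed, the range of $\beta_1>\beta_2$ is optimal up to its boundary.
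\end{itemize}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and $\Delta_n$ is the probability simplex in $\RR^n$. For a vector $w$, $w[k]$ is an entry and $w[K]$ is a subvector. For a matrix $Z$, $Z_K$ consists of the columns in $K$, and $Z_{I,K}$ of their rows in $I$. We put $S_t=\sum_{\tau<t}\eta_\tau$ and $Q_t=\sum_{\tau<t}\eta_\tau^2$. The letter $C$ denotes constants that depend only on $\beta_1,\beta_2$, and $C_0$ denotes constants that do not depend on $t$. Both may change from line to line.

\section{Additional Related Work}
\textbf{The momentum parameters of Adam.} The condition $\beta_1<\sqrt{\beta_2}$ is common in the optimization theory of Adam \citep{reddi}. The constant $\alpha$ is the bound on a single update given by \citet{zou}. \citet{xie} showed that updates have size at most one if $\beta_1=\beta_2$, and bounded their average size if $\beta_1\le\beta_2$. For $\beta_1>\beta_2$, they gave an example in which AdamW converges to a point outside the predicted $\ell_\infty$ ball. That example is the closest precedent for Theorem~\ref{thm:tight}(i). We take from it the observation that a geometrically decaying gradient can sustain updates larger than one. Our task is to produce such decay on classification data, from zero initial moments, and with the extremal constant. Other special properties of $\beta_1=\beta_2$ are studied by \citet{orvieto} and \citet{fernandez}.

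\textbf{Implicit bias.} On separable data, gradient descent maximizes the $\ell_2$-margin \citep{soudry}, and steepest descent maximizes the margin in its own norm \citep{gunasekar}. Several departures of Adam from the $\ell_\infty$ bias are known. They are caused by a fixed stability constant \citep{wang}, by per-sample updates \citep{baek}, or by slowly decaying learning rates on deep networks \citep{gv26b}. The departures found here occur for linear models, with full batches and no stability constant.

\section{Problem Settings}
Let $(x_i,y_i)\in\RR^d\times\{\pm1\}$, $i\in[n]$, be the training data. Put $z_i=y_ix_i$ and $B=\max_i\|z_i\|_1$, and let $Z$ be the matrix with rows $z_i^\top$. Define
\[
\cR(w)=\frac1n\sum_{i=1}^n\ell(\la w,z_i\ra),\qquad
\hg(w)=\frac{\min_i\la w,z_i\ra}{\|w\|_\infty},\qquad
\gamma=\max_{\|w\|_\infty\le1}\min_i\la w,z_i\ra .
\]
Every result below holds for both $\ell(z)=e^{-z}$ and $\ell(z)=\log(1+e^{-z})$. We work with the negative gradient $g(w)=-\nabla\cR(w)$ and write $g_t=g(w_t)$. For $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, Adam is the iteration
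\begin{equation}\label{eq:adam}
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,&\qquad v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
u_t&=m_t/\sqrt{v_t},& w_{t+1}&=w_t+\eta_tu_t .
\end{aligned}
\end{equation}
Operations are entrywise, and $0/0=0$. Set
\[
\lambda=\frac{\beta_1}{\sqrt{\beta_2}},\qquad \nu=\frac{1-\beta_1}{\sqrt{1-\beta_2}},\qquad
\alpha=\begin{cases}\nu/\sqrt{1-\lambda^2}&\text{if }\lambda<1,\\ \infty&\text{if }\lambda\ge1.\end{cases}
\]
This agrees with Theorem~\ref{thm:informal}, because $(1-\beta_2)(\beta_2-\beta_1^2)=\beta_2(1-\beta_1)^2-(\beta_1-\beta_2)^2$. In particular $\alpha\ge1$, with equality exactly when $\beta_1=\beta_2$.

We call the usual choice $m_{-1}=v_{-1}=0$ the \emph{cold start}. Theorem~\ref{thm:informal} refers to it. If $\alpha<\infty$, a \emph{warm start} is any choice with $v_{-1}\ge0$ and $|m_{-1}|\le\alpha\sqrt{v_{-1}}$. Warm starts include the cold start, as well as any state left by an earlier run of Adam on another objective.

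\section{Main Results}
Our margin bound needs two assumptions.
\begin{assumption}\label{as:sep}
The data are linearly separable, that is, $\gamma>0$.
\end{assumption}
\begin{assumption}\label{as:eta}
The learning rates satisfy $\eta_t>0$, $\eta_t\to0$ and $S_t\to\infty$.
\end{assumption}
Assumption~\ref{as:eta} implies $S_t=o(t)$ and $Q_t=o(S_t)$. It imposes no relation between consecutive learning rates. It also covers bias correction, which only multiplies $\eta_t$ by a factor tending to one.

\begin{theorem}\label{thm:margin}
Let $\beta_1^2<\beta_2$, and let Assumptions~\ref{as:sep} and~\ref{as:eta} hold. Put
\[
\kappa=\begin{cases}1&\text{if $\beta_1\le\beta_2$ and $\{\eta_t\}$ is non-increasing},\\ \alpha&\text{otherwise}.\end{cases}
\]
Then for every $w_0$, every warm start and all sufficiently large $t$,
\[
\cR(w_t)\le e^{-\gamma S_t+C_0+CB^2Q_t}
\qquad\text{and}\qquad
\hg(w_t)\ge\frac\gamma\kappa-\frac{C_0+CB^2Q_t}{S_t}.
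\]
\end{theorem}

In the setting of \citet[Theorem~4.5]{zhang} we have $\kappa=1$, and $Q_t$ replaces their term $d\sum_\tau\eta_\tau^{3/2}$. For example, $\eta_t=(t+2)^{-1/2}$ gives a margin gap $O(t^{-1/2}\log t)$, while their best rate is $O(t^{-1/3}\log t)$. This gain comes from a first-order estimate of the moments, of the kind obtained by \citet{fan26} for a positive stability constant, and we do not claim that the rate is optimal. Our main concern is the constant $1/\kappa$, which is optimal.

\begin{theorem}\label{thm:tight}
Let $\varepsilon>0$, and consider Adam with the cold start.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\beta_1>\beta_2$. Take any schedule that satisfies Assumption~\ref{as:eta} and $\log(1/\eta_t)=o(t)$. There are three separable points in $\RR^2$ and a $w_0$, with no zero entry in $\nabla\cR(w_0)$, such that
\begin{equation}\label{eq:tight}
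\lim_{t\to\infty}\hg(w_t)\le(1/\alpha+\varepsilon)\,\gamma .
\end{equation}
Here $1/\alpha=0$ if $\beta_1^2\ge\beta_2$.
\item Let $\beta_1<\beta_2$ and $a\in(0,1]$. There are two separable points in $\RR^2$, a positive periodic sequence $\{\pi_t\}$ and a $t_0\ge1$ with the following property. For $\eta_t=\pi_t(t+t_0)^{-a}$, \eqref{eq:tight} holds for all $w_0$ in a nonempty open set.
\end{enumerate}
\end{theorem}

Since $\hg\le\gamma$, Theorems~\ref{thm:margin} and~\ref{thm:tight} together give Theorem~\ref{thm:informal}. The initialization in part (i) comes from a fixed point argument, and we do not show that such initializations have positive measure. However, each $w_t$ is continuous in $w_0$ near this point. Hence no margin convergence bound that is locally uniform in $w_0$ can hold for these data, even after a null set is removed.

We next identify the limit of Adam on an individual data set.

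\begin{definition}\label{def:eq}
A pair $(\bar w,\bar p)\in\RR^d\times\Delta_n$ is \emph{balanced} if $\la\bar w,z_i\ra$ takes a single value on the support of $\bar p$, and
\[
\bar w[k]=\sign\big((Z^\top\bar p)[k]\big)\quad\text{whenever }(Z^\top\bar p)[k]\ne0 .
\]
If that value is $\min_i\la\bar w,z_i\ra$, we call $\bar w$ an \emph{equilibrium}. The set of equilibria is $\cE$.
\end{definition}

These are the optimality conditions of the maximum margin problem, with the constraint $\|\bar w\|_\infty\le1$ omitted. The set $\cE$ depends only on the data.

\begin{assumption}\label{as:gen}
(a) Every square submatrix of $[Z,\mathbf 1]$ is nonsingular. (b) For all $K\subsetneq[d]$ and $\sigma\in\{\pm1\}^{K^c}$, any $|K|+2$ rows of $[Z_K,\mathbf 1,Z_{K^c}\sigma]$ are linearly independent.
\end{assumption}

Assumption~\ref{as:gen} excludes the zeros of finitely many nonzero polynomials, so it holds for almost every $Z$. By Lemma~\ref{lem:structure}, on separable data it makes $\cE$ finite and the maximum margin solution $w^*$ unique. Moreover, $w^*$ is then the only equilibrium with $\|\bar w\|_\infty\le1$.

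\begin{theorem}\label{thm:direction}
Let $\beta_1^2<\beta_2$, let Assumptions~\ref{as:sep}, \ref{as:eta} and~\ref{as:gen} hold, and let $\kappa$ be as in Theorem~\ref{thm:margin}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $w_0$ and every warm start, there is $\bar w\in\cE$ with $\|\bar w\|_\infty\le\kappa$ such that
\[
\|w_t-S_t\bar w\|_\infty\le C_0(1+Q_t)\quad\text{for all }t .
\]
\item Conversely, let $\beta_1>\beta_2$, and let $\bar w\in\cE$ satisfy $\|\bar w\|_\infty<\alpha$. There is $\bar\eta=\bar\eta(Z,\beta_1,\beta_2)>0$ such that, if $\sup_t\eta_t\le\bar\eta$ and $\log(1/\eta_t)=o(t)$, then $w_t/S_t\to\bar w$ for some $w_0$ and some warm start.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:direction} immediately gives a threshold for exact margin maximization. With $\min\emptyset=\infty$, define
\[
\alpha_*=\min\big\{\|\bar w\|_\infty:\ \bar w\in\cE,\ \bar w/\|\bar w\|_\infty\ne w^*\big\}>1 .
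\]
\begin{corollary}\label{cor:threshold}
Assume the conditions of Theorem~\ref{thm:direction}. If $\alpha<\alpha_*$, then $w_t/\|w_t\|_\infty=w^*+O((1+Q_t)/S_t)$ for every schedule, initialization and warm start. If $\alpha>\alpha_*$ and $\beta_1>\beta_2$, then $\lim_t\hg(w_t)<\gamma$ for some decreasing schedule, initialization and warm start.
\end{corollary}

The region $\alpha<\alpha_*$ is an open neighborhood of the diagonal $\beta_1=\beta_2$. As an example, let $c>1$, $L\ge1$ and
\begin{equation}\label{eq:example}
z_1=(L,1),\qquad z_2=(L+2c,-1).
\end{equation}
Then $w^*=(1,1)$ attains $\gamma=\|z_1\|_1=L+1$. The only other equilibrium is $(1,c)$, so $\alpha_*=c$, and
\begin{equation}\label{eq:ratio}
\frac{\hg((1,c))}{\gamma}=\frac{L+c}{c(L+1)}\longrightarrow\frac1c\qquad\text{as }L\to\infty .
\end{equation}
Both parts of Theorem~\ref{thm:tight} steer Adam to this direction, with $c$ close to $\alpha$.

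\section{Proof Sketch for Theorem~\ref{thm:margin}}\label{sec:sketch}
Throughout this section we assume the conditions of Theorem~\ref{thm:margin}. The lemmas are proved in Appendix~\ref{app:lemmas}. We follow the plan of \citet{zhang}, who bound the unnormalized margin and the norm separately and measure errors relative to $\cG(w)=\frac1n\sum_i|\ell'(\la w,z_i\ra)|$. Define
\[
p(w)[i]=\frac{|\ell'(\la w,z_i\ra)|}{n\cG(w)},\qquad h(w)=\frac{g(w)}{\cG(w)}=Z^\top p(w),\qquad h_t=h(w_t).
\]
For any $p\in\Delta_n$ and any maximum margin solution $w^*$,
\begin{equation}\label{eq:dual}
\gamma\le\la Z^\top p,w^*\ra\le\|Z^\top p\|_1\le B .
\end{equation}

\noindent\textbf{Step 1. The size of one update.} We start from the bound of \citet[Lemma~A.2]{zou}, extended to warm starts.
\begin{lemma}\label{lem:one}
For all $t$, $|m_t|\le\alpha\sqrt{v_t}$. Hence $\|u_t\|_\infty\le\alpha$ and $m_t=u_t\sqrt{v_t}$.
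\end{lemma}

\noindent\textbf{Step 2. Comparison with sign descent.} Without monotonicity, $\eta_t$ says nothing about how far the iterates have recently moved. We use instead the maximal function
\[
\eta_t^*=\max_{1\le j\le t}\frac1j\sum_{s=t-j}^{t-1}\eta_s,\qquad\eta_0^*=0 .
\]
\begin{lemma}\label{lem:align}
There is a summable sequence $r_t\ge0$ such that, for all $t$,
\[
\sum_{k=1}^d|h_t[k]|\cdot\big|u_t[k]-\sign(h_t[k])\big|\le CB^2\eta_t^*+r_t .
\]
Moreover, $\eta_t^*\to0$ and $\sum_{\tau<t}\eta_\tau\eta_\tau^*\le2Q_t$.
\end{lemma}
Thus a coordinate can move faster than in sign descent only while its normalized gradient is nearly zero. The constructions for Theorem~\ref{thm:tight} keep one coordinate in this state forever.

\noindent\textbf{Step 3. Growth of the unnormalized margin.} Let $F(w)=\ell^{-1}(n\cR(w))$ be the smoothed margin of \citet{ji}. Since $\ell$ is decreasing, $F(w)\le\min_i\la w,z_i\ra$.
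\begin{lemma}\label{lem:growth}
For all $t$, $F(w_t)\ge\gamma S_t-C_0-CB^2Q_t$. In particular $F(w_t)\to\infty$, and $\{g_t\}$ is bounded.
\end{lemma}

\noindent\textbf{Step 4. Growth of the norm.} Only this step uses monotonicity or the order of $\beta_1$ and $\beta_2$. It is a variant of the averaged bound of \citet{xie}, and we derive it from a one-step inequality.
\begin{lemma}\label{lem:norm}
For all $t$, $\|w_t\|_\infty\le\kappa S_t+C_0$.
\end{lemma}

\noindent\textbf{Step 5. Combining the bounds.}
\begin{proof}[Proof of Theorem~\ref{thm:margin}]
The loss bound follows from $n\cR=\ell(F)\le e^{-F}$ and Lemma~\ref{lem:growth}. Put $E_t=C_0+CB^2Q_t$, with $C_0\ge0$ valid in both Lemmas~\ref{lem:growth} and~\ref{lem:norm}. For large $t$ we have $\gamma S_t>E_t$. Since $\kappa\ge1$,
\[
\hg(w_t)\ge\frac{\gamma S_t-E_t}{\kappa S_t+C_0}
=\frac\gamma\kappa-\frac{\gamma C_0+\kappa E_t}{\kappa(\kappa S_t+C_0)}
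\ge\frac\gamma\kappa-\frac{\gamma C_0+E_t}{S_t}.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}
With vanishing, non-summable learning rates, Adam maximizes the $\ell_\infty$-margin for all separable data, initializations and monotone schedules exactly when $\beta_1\le\beta_2$. It does so for all schedules exactly when $\beta_1=\beta_2$. In the remaining cases with $\beta_1^2<\beta_2$, the worst-case fraction of the margin is $1/\alpha$. On data in general position, the limit is one of finitely many equilibria. We leave two questions open. The first is whether failure can occur on a set of initializations of positive measure when $\beta_2<\beta_1<\sqrt{\beta_2}$ and the schedule is monotone. The second is which equilibria of a given data set can be reached from the cold start.

\appendix

\section{Proofs in Section~\ref{sec:sketch}}\label{app:lemmas}
We use the elementary facts of Lemma~\ref{lem:loss} throughout the appendix.

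\subsection{Proof of Lemma~\ref{lem:one}}
Fix a coordinate, and suppose $|m_{t-1}|\le\alpha\sqrt{v_{t-1}}$. Then
\begin{equation}\label{eq:cs}
m_t=\lambda u_{t-1}\cdot\sqrt{\beta_2v_{t-1}}+\nu\cdot\sqrt{1-\beta_2}\,g_t .
\end{equation}
By the Cauchy--Schwarz inequality, $m_t^2\le(\lambda^2\alpha^2+\nu^2)v_t=\alpha^2v_t$. Induction completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:align}}
Let $\sigma=\frac14\log(1/\beta_2)$, so that $\beta_1e^\sigma<1$ and $\beta_2e^{2\sigma}<1$. The sum to be bounded is at most $(\alpha+1)B$. This suffices when $\alpha B\eta_t^*>\sigma$, so assume $\alpha B\eta_t^*\le\sigma$.

Put $b_k=\sum_ip(w_t)[i]\,|z_i[k]|$, so that $\sum_kb_k\le B$. Lemma~\ref{lem:one} gives $\|w_t-w_{t-j}\|_\infty\le\alpha j\eta_t^*$. Hence, for $0\le j\le t$,
\[
|g_{t-j}[k]-g_t[k]|\le\cG(w_t)b_k\big(e^{\alpha Bj\eta_t^*}-1\big)\le\cG(w_t)b_k\,\alpha B\eta_t^*\,je^{\sigma j}.
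\]
We now drop the index $k$ from $g,m,v,u$. We have $m_t=\beta_1^{t+1}m_{-1}+(1-\beta_1)\sum_{j\le t}\beta_1^jg_{t-j}$, and $\sqrt{v_t}$ is the Euclidean norm of the vector
\[
\Big(\beta_2^{(t+1)/2}\sqrt{v_{-1}},\ \big(\sqrt{1-\beta_2}\,\beta_2^{j/2}g_{t-j}\big)_{0\le j\le t}\Big).
\]
Replacing $\sqrt{v_{-1}}$ and every $g_{t-j}$ by $g_t$ gives a vector of norm $|g_t|$. The series $\sum_jj(\beta_1e^\sigma)^j$ and $\sum_jj^2(\beta_2e^{2\sigma})^j$ converge. The triangle inequality therefore yields
\[
|m_t-g_t|+\big|\sqrt{v_t}-|g_t|\big|\le C\,\cG(w_t)b_kB\eta_t^*+C\beta_2^{t/2}\big(|g_t|+\sqrt{v_{-1}}\big).
\]
By Lemma~\ref{lem:one}, $\big|u_t|g_t|-g_t\big|\le\alpha\big|\sqrt{v_t}-|g_t|\big|+|m_t-g_t|$. Dividing by $\cG(w_t)$ and summing over coordinates proves the inequality, with
\[
r_t=C\beta_2^{t/2}\big(B+\|\sqrt{v_{-1}}\|_1/\cG(w_t)\big).
\]
This sequence is summable, because $\cG(w_t)\ge\cG(w_0)e^{-\alpha BS_t}$ and $S_t=o(t)$.

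Treating $j\le t/2$ and $j>t/2$ separately gives $\eta_t^*\le\sup_{s\ge t/2}\eta_s+2S_t/t\to0$. Finally, Theorem~\ref{thm:HL} gives $\sum_{\tau<t}(\eta_\tau^*)^2\le4Q_t$, and the last claim follows by Cauchy--Schwarz.\qed

\subsection{Proof of Lemma~\ref{lem:growth}}
We have $\nabla F=\theta h$ with $\theta=n\cG/|\ell'(F)|$. For the exponential loss, $\theta=1$. For the logistic loss, $|\ell'|=1-e^{-\ell}$. Writing $\ell_i=\ell(\la w,z_i\ra)$, we get
\[
\theta=\frac{\sum_i(1-e^{-\ell_i})}{1-e^{-\sum_i\ell_i}}\in[1,n],
\]
since $s\mapsto1-e^{-s}$ is increasing and subadditive on $[0,\infty)$.

Let $w$ lie on the segment from $w_t$ to $w_{t+1}$. By \eqref{eq:dual}, Lemma~\ref{lem:align} and the Lipschitz continuity of $h$,
\[
\la h(w),u_t\ra\ge\gamma-e_t,\qquad e_t:=CB^2(\eta_t^*+\eta_t)+r_t .
\]
Integration along the segment gives
\[
F(w_{t+1})-F(w_t)\ge\eta_t(\gamma-e_t)-n\eta_t(e_t-\gamma)_+ .
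\]
As $e_t\to0$, the last term vanishes for all but finitely many $t$. Also, $\sum_{\tau<t}\eta_\tau e_\tau\le C_0+CB^2Q_t$ by Lemma~\ref{lem:align}. Summing proves the bound. Since $Q_t=o(S_t)$, we get $F(w_t)\to\infty$. Hence $\|g_t\|_1\le B\cR(w_t)\le Be^{-F(w_t)}$ is bounded.\qed

\subsection{Proof of Lemma~\ref{lem:norm}}
If $\kappa=\alpha$, the claim follows from Lemma~\ref{lem:one}. So let $\beta_1\le\beta_2$, let $\{\eta_t\}$ be non-increasing, and fix a coordinate. Define $Y_{-2}=0$ and $Y_t=\beta_1Y_{t-1}+v_t$ for $t\ge-1$. We claim that
\[
m_t^2\le\frac{1-\beta_1}{1-\beta_2}\,(Y_t-\beta_2Y_{t-1}).
\]
For $t=-1$ this holds because $\beta_1\le\beta_2$ implies $\alpha^2\le(1-\beta_1)/(1-\beta_2)$. The induction step follows from $m_t^2\le\beta_1m_{t-1}^2+(1-\beta_1)g_t^2$ and $(1-\beta_2)g_t^2=v_t-\beta_2v_{t-1}$.

Let $\tau\ge0$ be the first index with $v_\tau>0$. The coordinate does not move before step $\tau$, and it never moves if no such index exists. For $t>\tau$, put $s=Y_t/Y_{t-1}>\beta_1$. Since $v_t=Y_t-\beta_1Y_{t-1}$,
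\[
u_t^2\le\frac{1-\beta_1}{1-\beta_2}\cdot\frac{s-\beta_2}{s-\beta_1}=1+D\,\frac{(1-\beta_1)(s-1)}{s-\beta_1},
\qquad D=\frac{\beta_2-\beta_1}{(1-\beta_1)(1-\beta_2)}\ge0 .
\]
Moreover,
\[
\frac{(1-\beta_1)(s-1)}{s-\beta_1}=1-\frac1s-\frac{\beta_1(s-1)^2}{s(s-\beta_1)}\le\log s .
\]
Thus $|u_t|\le(1+u_t^2)/2\le1+\frac D2\log(Y_t/Y_{t-1})$. Since $\{\eta_t\}$ is non-increasing, summation by parts gives
\[
\sum_{t<T}\eta_t|u_t|\le\alpha\eta_0+S_T+\frac{D\eta_0}{2}\log\frac{\sup_tY_t}{Y_\tau}.
\]
The supremum is finite by Lemma~\ref{lem:growth}.\qed

\section{Complete Proofs for Theorems~\ref{thm:tight} and~\ref{thm:direction}}
From now on the data enter only through the $z_i$, and we reuse the letters $x,y$ for blocks of $w$.

\subsection{Proof of Theorem~\ref{thm:direction}(i)}
\begin{lemma}\label{lem:structure}
Let Assumptions~\ref{as:sep} and~\ref{as:gen} hold, and let $(\bar w,\bar p)$ be balanced. Let $I$ be the support of $\bar p$, $K=\{k:(Z^\top\bar p)[k]=0\}$ and $A=K^c$.
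\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The matrix $[Z_{I,K},\mathbf1]$ is square and invertible. For $j\notin I$, $\la\bar w,z_j\ra$ differs from the common value on $I$.
\item The vector $\bar p$ is the only $p\in\Delta_n$ supported in $I$ with $(Z^\top p)[K]=0$.
\item There is a matrix $\Lambda$ such that the margins $\la w,z_i\ra$, $i\in I$, are equal if and only if $w[K]=\Lambda w[A]$. If their differences stay bounded, so does $w[K]-\Lambda w[A]$.
\end{enumerate}
Consequently $\bar p$ determines $\bar w$, and there are finitely many balanced pairs. The maximum margin solution is unique, and it is the only equilibrium with $\|\bar w\|_\infty\le1$.
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, $A\ne\emptyset$. Since $\bar p[I]^\top Z_{I,K}=0$, Assumption~\ref{as:gen}(a) forces $|I|\ge|K|+1$. By Assumption~\ref{as:gen}(b) with $\sigma=\bar w[A]$, at most $|K|+1$ points share a margin under $\bar w$. This proves (a). Parts (b) and (c) follow from the invertibility in (a). Thus $(I,K)$ determines $\bar p$, which determines $\bar w[A]$ and then $\bar w[K]=\Lambda\bar w[A]$.

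By the minimax theorem, some $p^*\in\Delta_n$ has $\|Z^\top p^*\|_1=\gamma$. For every maximum margin solution $w^*$, the first two inequalities in \eqref{eq:dual} are then equalities. So $(w^*,p^*)$ is balanced and $w^*\in\cE$, and $w^*$ is determined by $p^*$. Conversely, an equilibrium has $\min_i\la\bar w,z_i\ra=\|Z^\top\bar p\|_1\ge\gamma$. It is therefore a maximum margin solution if $\|\bar w\|_\infty\le1$.
\end{proof}

We now study limits of shifted trajectories, as in the theory of stochastic approximation for differential inclusions \citep{benaim}. Let $\mathcal P$ be the finite set of those $\bar p$ that occur in balanced pairs. Let $w(s)$, $s\ge0$, be the piecewise linear path with $w(S_t)=w_t$. It is $\alpha$-Lipschitz, and all its margins tend to infinity by Lemma~\ref{lem:growth}.

\emph{Limit paths.} Let $s_j\to\infty$. By the Arzel\`a--Ascoli theorem, along a subsequence $w(s_j+\cdot)-w(s_j)$ converges locally uniformly to a Lipschitz path $W$, and $p(w(s_j))$ converges to some $P(0)$. Since $|\ell'(z)|\sim e^{-z}$ as $z\to\infty$, the paths $p(w(s_j+\cdot))$ converge locally uniformly to the path in $\Delta_n$ given by
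\[
P(s)[i]\propto P(0)[i]\,e^{-\la W(s),z_i\ra}.
\]
Put $H=Z^\top P$. Where $H[k]\ne0$, Lemma~\ref{lem:align} gives $\dot W[k]=\sign(H[k])$. Almost everywhere on $\{H[k]=0\}$, the Lipschitz functions $H[k]$ and $|H[k]|$ have derivative zero. Hence, almost everywhere,
\[
\frac{d}{ds}\|H\|_1=\la\dot W,\dot H\ra=-\sum_iP[i]\big(\la\dot W,z_i\ra-\la\dot W,H\ra\big)^2\le0 .
\]
Where this derivative vanishes, $(\dot W,P)$ is balanced. Since $P$ is continuous and $\mathcal P$ is finite, we conclude:
\begin{equation}\label{eq:lyap}
\text{if }\|H(\tau)\|_1\ge\|H(0)\|_1\text{ for some }\tau>0,\text{ then }P(0)\in\mathcal P .
\end{equation}

\emph{Convergence of $p(w(s))$.} The function $V(s)=\|h(w(s))\|_1$ is bounded and Lipschitz. Suppose it does not converge. Choose $\mu<\mu'$ strictly between its lower and upper limits, with $\mu\ne\|Z^\top p\|_1$ for all $p\in\mathcal P$. Consider the last visits to $\mu$ before visits to $\mu'$. They give $s_j\to\infty$ and a fixed $\tau>0$ with $V(s_j)=\mu$ and $V(s_j+\tau)\ge\mu$. A limit path along these times contradicts \eqref{eq:lyap}.

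So $V$ converges, and \eqref{eq:lyap} shows that every limit point of $p(w(s))$ lies in $\mathcal P$. A continuous path in $\Delta_n$ with finitely many limit points converges. Hence $p(w_t)\to\bar p$ for some balanced pair $(\bar w,\bar p)$.

\emph{Convergence of the direction.} We use the notation of Lemma~\ref{lem:structure}. For $k\in A$, $h_t[k]$ has a nonzero limit of sign $\bar w[k]$. So Lemma~\ref{lem:align} gives $w_t[A]=S_t\bar w[A]+O(1+Q_t)$. The weights $p(w_t)[i]$, $i\in I$, have positive limits, so the corresponding margins have bounded differences. Therefore $w_t[K]=\Lambda w_t[A]+O(1)$, and $w_t=S_t\bar w+O(1+Q_t)$.

For $i\in I$ and $j\notin I$, eventually $p(w_t)[j]<p(w_t)[i]$, and so $\la w_t,z_j\ra>\la w_t,z_i\ra$. Dividing by $S_t$ shows that $\bar w\in\cE$. Lemma~\ref{lem:norm} gives $\|\bar w\|_\infty\le\kappa$.\qed

\subsection{Constructing trajectories when $\beta_1>\beta_2$}\label{app:shadow}
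In this subsection $\beta_1>\beta_2$, and $\alpha=\infty$ is allowed. We first invert the moment recursion: given a desired update, we find a gradient that produces it. For real $a,b$ with $|b|<r:=\sqrt{\lambda^2a^2+\nu^2}$, let
\[
\Theta(a,b)=\arcsin\frac br-\arcsin\frac{\lambda a}r .
\]
Then
\begin{equation}\label{eq:theta}
\lambda a\cos\Theta+\nu\sin\Theta=b,\qquad\cos\Theta=\frac{\nu\sqrt{r^2-b^2}+\lambda ab}{r^2}.
\end{equation}
Let $\cD$ be the open set of pairs with $|b|<r$ and $\cos\Theta>0$. On $\cD$, define the continuous function $J=\sqrt{\beta_2}/\cos\Theta$. We also put
\[
\chi_t=\frac{1-\beta_1^{t+1}}{\sqrt{1-\beta_2^{t+1}}}.
\]
This is the update produced by a constant positive gradient after the cold start. It satisfies $\chi_t>0$, $\chi_0=\nu$ and $\chi_t\to1$.

\begin{lemma}\label{lem:inverse}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose a coordinate has $v_{t-1}>0$ and $u_{t-1}=a$, and let $(a,b)\in\cD$. The gradient $g_t=\sqrt{\beta_2v_{t-1}/(1-\beta_2)}\,\tan\Theta(a,b)$ gives $u_t=b$ and $\sqrt{v_t}=J(a,b)\sqrt{v_{t-1}}$.
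\item If $|a|<\alpha$, then $(a,a)\in\cD$ and $J(a,a)\le\max\{\beta_1,\beta_2/\beta_1\}<1$.
\item For all $t\ge1$, $(\chi_{t-1},\chi_t)\in\cD$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We get $v_t=\beta_2v_{t-1}/\cos^2\Theta$. Then $u_t=b$ by \eqref{eq:cs} and \eqref{eq:theta}.

(b) Put $E=r^2-a^2=\nu^2-(1-\lambda^2)a^2>0$. If $\lambda<1$, then $E\le\nu^2$, so $\nu\sqrt E+\lambda a^2\ge\lambda(E+a^2)=\lambda r^2$. If $\lambda\ge1$, then $E\ge\nu^2$, so $\nu\sqrt E+\lambda a^2\ge r^2/\lambda$. In both cases $\cos\Theta\ge\min\{\lambda,1/\lambda\}$, which gives the claim.

(c) Apply Cauchy--Schwarz to \eqref{eq:cs} with all gradients equal to one. This gives $\chi_t^2\le\lambda^2\chi_{t-1}^2+\nu^2$. Equality would require $\beta_1m_{t-1}/(1-\beta_1)=\beta_2v_{t-1}/(1-\beta_2)$, that is, $\sum_{j=1}^t\beta_1^j=\sum_{j=1}^t\beta_2^j$. This is false, so the inequality is strict. Finally, $\cos\Theta>0$ by \eqref{eq:theta}.
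\end{proof}

By part (b), a geometrically decaying gradient can sustain any speed below $\alpha$. We now show that the loss itself can supply this gradient.

Let the schedule satisfy Assumption~\ref{as:eta} and $\log(1/\eta_t)=o(t)$. Split $[d]=A\cup K$ and write $w=(x,y)$ accordingly. Suppose that
\begin{equation}\label{eq:span}
\text{for every nonzero }y\in\RR^K\text{ there is an }i\text{ with }\la y,z_i[K]\ra<0 .
\end{equation}
Then $\cR(x,\cdot)$ is coercive and has a positive definite Hessian. Its minimizer $\phi(x)$ is smooth, with Jacobian $\nabla\phi=-(\nabla^2_{yy}\cR)^{-1}\nabla^2_{yx}\cR$.

Fix $\delta\in(0,1]$ and a nonempty compact convex set $X\subset\RR^A$. Fix also a rule for the initial moments on $A$. They are either zero (the \emph{cold rule}) or $(g_0[A],g_0[A]^2)$ (the \emph{settled rule}). Put $\delta_t=\delta\min\{1,\eta_{t-1},\eta_t\}$, with $\eta_{-1}=1$. Any $x_0\in X$ and any offsets $e_t\in\RR^K$ with $\|e_t\|_2\le\delta_t$ define a \emph{guided path}
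\[
w_t=(x_t,y_t),\qquad y_t=\phi(x_t)+e_t,\qquad x_{t+1}=x_t+\eta_tu_t[A].
\]
Here $u_t[A]$ is computed by \eqref{eq:adam} from $g(w_0)[A],\dots,g(w_t)[A]$. The \emph{speeds} of the path are $c_t=(y_{t+1}-y_t)/\eta_t$. They satisfy
\begin{equation}\label{eq:speed}
\Big\|c_t-\int_0^1\nabla\phi\big(x_t+s\eta_tu_t[A]\big)\,u_t[A]\,ds\Big\|_2\le2\delta .
\end{equation}

\begin{lemma}\label{lem:shadow}
Suppose there are $M,N<\infty$, $q\in(0,1)$ and a compact set $\cD_0\subset\cD$ such that every guided path has the following properties:
\begin{itemize}[leftmargin=*]
\item $g(w_0)[A]$ has no zero entry, and $\|u_t[A]\|_\infty\le M$ for all $t$;
\item for each $k\in K$, the pair $(c_{t-1}[k],c_t[k])$ lies in $\cD_0$ for $t\ge1$, and has $J\le q$ for $t>N$.
\end{itemize}
Then the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under the settled rule, suppose that the supremum of $\|c_0\|_\infty$ over guided paths is less than $\alpha<\infty$. Then some guided path is an Adam trajectory with a warm start.
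\item Under the cold rule, let $|A|=|K|=1$ and $X=[x_-,x_+]$. Suppose that $c_0<\nu$ whenever $x_0=x_-$, and $c_0>\nu$ whenever $x_0=x_+$. Then some guided path is an Adam trajectory with the cold start and $g_0[K]>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a small $\iota>0$. Given a guided path, we define auxiliary gradients $\xi_t\in\RR^K$ and auxiliary moments on $K$.
\begin{itemize}[leftmargin=*]
\item In case (a), start from $v_{-1}=\iota^2\mathbf1$ and $m_{-1}=\iota c_0$. For $t\ge0$, let $\xi_t$ be the gradient from Lemma~\ref{lem:inverse}(a) that produces the update $c_t$. The pairs $(c_0[k],c_0[k])$ used at $t=0$ lie in a fixed compact subset of $\cD$, by Lemma~\ref{lem:inverse}(b).
\item In case (b), put $\xi_0=\iota$, $v_0=(1-\beta_2)\iota^2$ and $m_0=c_0\sqrt{v_0}$. Define $\xi_t$ for $t\ge1$ in the same way.
\end{itemize}
Since $(1-\beta_2)\xi_t^2\le v_t$, we have $\|\xi_t\|_2\le M_1\iota q^t$. Here and below, $M_1,M_2,M_3$ do not depend on $t$, $\iota$ or the path.

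The speeds are bounded, so $\|w_t\|_\infty\le M_2(1+S_t)$. By \eqref{eq:span}, the $z_i[K]$ span $\RR^K$. Together with $\ell''(z)\ge e^{-|z|}/4$, this gives
\[
\nabla^2_{yy}\cR(x_t,\phi(x_t)+e)\succeq\mu_tI\quad\text{for }\|e\|_2\le1,\qquad\mu_t=e^{-M_3(1+S_t)}.
\]
We have $\mu_t\delta_t=e^{-o(t)}$. So we can choose $\iota$ such that $M_1\iota q^t<\mu_t\delta_t$ for all $t$.

Consider the function $e\mapsto\cR(x_t,\phi(x_t)+e)+\la\xi_t,e\ra$. On the sphere $\|e\|_2=\delta_t$, its outward derivative is at least $\mu_t\delta_t-\|\xi_t\|_2>0$. It therefore has a critical point $e_t'$ inside that sphere:
\[
g(x_t,\phi(x_t)+e_t')[K]=\xi_t,\qquad\|e_t'\|_2<\delta_t .
\]
This point is unique by strict convexity. It is continuous in $(x_t,\xi_t)$ by the implicit function theorem.

In case (a), put $x_0'=x_0$. In case (b), let $x_0'$ be the projection of $x_0+\nu-c_0$ onto $X$. The map $(x_0,(e_t)_t)\mapsto(x_0',(e_t')_t)$ sends $X\times\prod_t\{\|e\|_2\le\delta_t\}$ into itself. This set is convex, and compact in the product topology. The map is continuous: since $v_t[A]>0$, each $e_t'$ is a continuous function of $x_0,e_0,\dots,e_{t+1}$, and $x_0'$ is a continuous function of $x_0,e_0,e_1$. By Theorem~\ref{thm:ST}, it has a fixed point.

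At the fixed point, $g(w_t)[K]=\xi_t$ for all $t$. In case (a), the auxiliary moments are thus the moments of Adam, and $u_t[K]=c_t$ as required. In case (b), the sign conditions exclude $x_0=x_\pm$, so $c_0=\nu$. Then $m_0=(1-\beta_1)\iota$ and $v_0=(1-\beta_2)\iota^2$ are exactly the moments produced by the cold start, and the same conclusion follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}(i)}
Choose $c\in(1,\alpha)$ and $L\ge1$ so that the ratio in \eqref{eq:ratio} is at most $1/\alpha+\varepsilon$. For a small $\delta>0$, take
\[
z_1=\delta(L,1),\qquad z_2=\delta(L+2c,-1),\qquad z_3=\delta(L+2c,1).
\]
Neither the third point nor the scaling changes \eqref{eq:ratio}. So it suffices to find a trajectory with limiting direction $(1,c)$. Let $A=\{1\}$ and $K=\{2\}$. Then \eqref{eq:span} holds, and $\phi(x)=\psi(\delta x)/\delta$, where $\psi$ is the minimizer for $\delta=1$.

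\emph{The curve $\psi$.} Take $\delta=1$. At $w=(x,\psi(x))$, write $\sigma_i=|\ell'(\la w,z_i\ra)|$ and $\omega_i=\ell''(\la w,z_i\ra)$. Stationarity in $y$ means $\sigma_2=\sigma_1+\sigma_3$. In particular $\sigma_2>\sigma_3$, so $\psi>0$ on $\RR$. Depending on the loss, $\omega_i=\sigma_i$ or $\omega_i=\sigma_i(1-\sigma_i)$. In both cases $\omega_2\le\omega_1+\omega_3$, and hence
\[
\psi'(x)=\frac{L(\omega_2-\omega_1-\omega_3)+2c(\omega_2-\omega_3)}{\omega_1+\omega_2+\omega_3}\le c .
\]
As $x\to\infty$, both $\la w,z_1\ra$ and $\la w,z_3-z_1\ra=2cx$ tend to infinity. So $\sigma_3/\sigma_1\to0$, $\sigma_2/\sigma_1\to1$ and $\omega_i/\sigma_i\to1$, which gives $\psi'(x)\to c$. Also, $\psi'<1/2$ somewhere, since otherwise $\psi$ would be negative near $-\infty$.

\emph{Choice of constants.} By Lemma~\ref{lem:inverse}(b), there are $r_0>0$ and $q\in(0,1)$ such that the closed $2r_0$-neighborhood of $\{(a,a):1/2\le a\le c\}$ lies in $\cD$ and has $J\le q$. Choose $N$ so that $a(\chi_{t-1},\chi_t)$ is within $r_0$ of $(a,a)$ for all $t>N$ and $a\in[1/2,c]$. By Lemma~\ref{lem:inverse}(c), there is $0<\tau<\min\{1/2,c-1\}$ such that the compact set
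\[
\cD_1=\{a(\chi_{t-1},\chi_t):\ |a-1|\le\tau,\ 1\le t\le N\}
\]
lies in $\cD$.

Let $s_-$ be the last point with $\psi'=1-\tau$, and let $s_+$ be the first later point with $\psi'=1+\tau$. On $[s_-,\infty)$, $\psi'$ is uniformly continuous and takes values in $[1-\tau,c]$. On $[s_-,s_+]$, we have $|\psi'-1|\le\tau$. We consider guided paths with $X=[s_-/\delta,s_+/\delta]$, the cold rule, and the same $\delta$ as in the data.

\emph{The hypotheses of Lemma~\ref{lem:shadow}.} All estimates below are for $\delta\to0$, uniformly in $t$ and in the guided path. Suppose that $\chi_s/2\le u_s[1]\le2\chi_s$ for all $s<t$. Then $\delta x_0,\dots,\delta x_t\ge s_-$, and $c_0,\dots,c_{t-1}$ are uniformly bounded by \eqref{eq:speed}. The function $g[1]$ is positive, and its logarithm is $O(\delta)$-Lipschitz. Lemma~\ref{lem:steady} therefore gives $u_t[1]=\chi_t+O(\delta)$. For small $\delta$ this closes the induction, so the estimate holds for all $t$.

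By \eqref{eq:speed} and uniform continuity, $c_t=\chi_t\psi'(\delta x_t)+o(1)$, and
\[
(c_{t-1},c_t)=\psi'(\delta x_t)\,(\chi_{t-1},\chi_t)+o(1).
\]
For $t>N$ and small $\delta$, this pair lies in the $2r_0$-neighborhood above. For $t\le N$, we have $\delta x_t=\delta x_0+o(1)$, so the pair lies in a fixed compact neighborhood of $\cD_1$ inside $\cD$. At the left and right ends of $X$, $c_0$ equals $\nu(1-\tau)+o(1)$ and $\nu(1+\tau)+o(1)$, respectively.

Thus Lemma~\ref{lem:shadow}(b) applies for small $\delta$. It gives an Adam trajectory with the cold start on which both entries of $g_0$ are positive, $x_t\to\infty$, and $|y_t-\phi(x_t)|\le\delta$. Since $\phi'\to c$, we get $y_t/x_t\to c$.\qed

\subsection{Proof of Theorem~\ref{thm:direction}(ii)}
Let $\bar p$ witness $\bar w\in\cE$, and let $I,K,A,\Lambda$ be as in Lemma~\ref{lem:structure}. The vectors $z_i[K]$, $i\in I$, span $\RR^K$ and have a vanishing combination with positive coefficients. So \eqref{eq:span} holds, with $i\in I$. Define
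\[
\mathcal C_\delta=\big\{x\in\RR^A:\ \|x-s\bar w[A]\|_\infty\le\delta s\text{ for some }s\ge1/\delta\big\}.
\]

\emph{The loss over $\mathcal C_\delta$.} The following limits are for $\delta\to0$, uniformly in $x\in\mathcal C_\delta$. Let $\mu(x)$ be the common margin of $(x,\Lambda x)$ on $I$. It is linear in $x$, and $\mu(\bar w[A])\ge\gamma$. So $\mu(x)\to\infty$. By Lemma~\ref{lem:structure}(a) and $\bar w\in\cE$, the other margins exceed $\mu(x)$ by amounts that tend to infinity. Hence, locally uniformly in $y$,
\[
ne^{\mu(x)}\cR(x,\Lambda x+y)\longrightarrow\sum_{i\in I}e^{-\la y,z_i[K]\ra}.
\]
These functions of $y$ are convex, and their limit is coercive. So for small $\delta$, their minimizers $\phi(x)-\Lambda x$ lie in a fixed ball.

It follows that every limit point of $p(x,\phi(x))$ is supported in $I$. It also satisfies $(Z^\top p)[K]=0$, so it equals $\bar p$ by Lemma~\ref{lem:structure}(b). Since $\ell''/|\ell'|\to1$ at $+\infty$, we get
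\[
\frac{\nabla^2\cR}{\cG}(x,\phi(x))\to\Sigma:=\sum_i\bar p[i]z_iz_i^\top,\qquad\nabla\phi(x)\to-\Sigma_{K,K}^{-1}\Sigma_{K,A}.
\]
The margins of $\bar w$ are constant on $I$, so $(\Sigma\bar w)[K]=0$. Hence the limit of $\nabla\phi$ maps $\bar w[A]$ to $\bar w[K]$.

\emph{Choice of constants.} By Lemma~\ref{lem:inverse}(b), there are $0<\tau<\alpha-\|\bar w\|_\infty$ and $q\in(0,1)$ such that each square $[\bar w[k]-\tau,\bar w[k]+\tau]^2$, $k\in K$, lies in $\cD$ and has $J\le q$. By the limits above, we can fix $\delta$ such that
\begin{equation}\label{eq:cone}
\bar w[k]\,h(x,\phi(x)+e)[k]\ge\tfrac12|(Z^\top\bar p)[k]|\ \ (k\in A),\qquad
\|\nabla\phi(x)u-\bar w[K]\|_\infty+2\delta\le\tau
\end{equation}
whenever $x\in\mathcal C_\delta$, $\|e\|_2\le\delta$ and $\|u-\bar w[A]\|_\infty\le\delta$. We consider guided paths with $X=\{\bar w[A]/\delta\}$ and the settled rule.

\emph{The hypotheses of Lemma~\ref{lem:shadow}.} Suppose that $\|u_s[A]-\bar w[A]\|_\infty\le\delta$ for all $s<t$. Then the polygonal path through $x_0,\dots,x_t$ stays in $\mathcal C_\delta$. By \eqref{eq:speed} and \eqref{eq:cone}, $\|c_s-\bar w[K]\|_\infty\le\tau$ for $s<t$. For $k\in A$, we have
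\[
|g_{s+1}[k]-g_s[k]|\le B\cG(w_s)\big(e^{B\|w_{s+1}-w_s\|_\infty}-1\big),\qquad
\bar w[k]\,g_s[k]\ge\tfrac12\cG(w_s)|(Z^\top\bar p)[k]| .
\]
So $g_{s+1}[k]/g_s[k]=1+O(\bar\eta)$, and Lemma~\ref{lem:steady} gives $\|u_t[A]-\bar w[A]\|_\infty=O(\bar\eta)$ uniformly in $t$. For small $\bar\eta$ this closes the induction.

Lemma~\ref{lem:shadow}(a) now gives a guided path that is an Adam trajectory with a warm start. (If $K=\emptyset$, the only guided path already is one.) On this trajectory, \eqref{eq:cone} and Lemma~\ref{lem:align} give $u_t[A]\to\bar w[A]$. Since $y_t-\Lambda x_t$ is bounded, $w_t/S_t\to\bar w$.\qed

\subsection{Proof of Theorem~\ref{thm:tight}(ii)}
Now $\beta_1<\beta_2$, and large updates come from geometrically \emph{growing} gradients. We construct an attracting cycle in a scalar model and then transfer it to Adam.

\emph{The data.} Start a scalar moment recursion from $(m,v)=(1,1)$, and feed it the gradients $1,q,q^2,\dots$ with $q>1$. The resulting updates $U_0=1,U_1,\dots$ converge to
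\[
\nu\,\frac{\sqrt{1-\beta_2/q^2}}{1-\beta_1/q}.
\]
If $\beta_1>0$, this equals $\alpha$ at $q=\beta_2/\beta_1$. If $\beta_1=0$, it tends to $\alpha$ as $q\to\infty$. We can therefore choose $q$, a number $c\in(1,\alpha)$ as close to $\alpha$ as we wish, and $T\ge1$ such that
\[
U_0,\dots,U_{T-1}<c<U_T .
\]
Take the data \eqref{eq:example}, with $c$ and $L$ such that the ratio in \eqref{eq:ratio} is at most $1/\alpha+\varepsilon$.

\emph{The scalar model.} For a multiplier $\pi>0$, define
\[
\Phi_\pi(\xi,m,v)=\Big(\xi+\pi\big(c-m'/\sqrt{v'}\big),\,m',\,v'\Big),\qquad
\begin{aligned}m'&=\beta_1m+(1-\beta_1)\xi,\\ v'&=\beta_2v+(1-\beta_2)\xi^2 .\end{aligned}
\]
Let $E(\xi)=(\xi,\xi,\xi^2)$. We specify two finite blocks of multipliers. For $\xi\ne0$, let $f_i(\xi)$ be the first coordinate after block $i$ is applied to $E(\xi)$. These functions are smooth.

Block 1 consists of two multipliers, $\tau/(c+1)$ and $\pi'$. Put
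\[
\Psi(s)=\frac{\beta_1+(1-\beta_1)s}{\sqrt{\beta_2+(1-\beta_2)s^2}},\qquad\text{so that}\quad\Psi'(1)=\beta_2-\beta_1>0 .
\]
For $\xi<0$, we have $f_1(\xi)=\xi+\tau+\pi'\big(c+\Psi(1+\tau/\xi)\big)$. Choose $\pi'=1/(\tau\Psi'(1-\tau))$, which gives $f_1'(-1)=0$. As $\tau\downarrow0$, $\pi'\to+\infty$. So we may fix $\tau$ with $\pi'>0$ and $\xi_*:=f_1(-1)>0$.

Block 2 consists of the positive multipliers
\[
\frac{\xi_*(q^{j+1}-q^j)}{c-U_j}\quad(0\le j<T),\qquad\text{followed by}\quad\frac{1+\xi_*q^T}{U_T-c}.
\]
Started from $E(\xi_*)$, the first coordinate runs through $\xi_*q,\dots,\xi_*q^T$ and then jumps to $-1$.

Thus $f=f_2\circ f_1$ satisfies $f(-1)=-1$ and $f'(-1)=0$. Fix $r\in(0,1/2)$ such that $f_1(\xi)>0$ and $|f(\xi)+1|\le r/2$ whenever $|\xi+1|\le r$. Choose $M$ such that, for these $\xi$, block 2 applied to $E(f_1(\xi))$ ends with third coordinate at most $M-1$.

A \emph{rest} consists of $N$ multipliers equal to $N^{-2}$. One period of $\{\pi_t\}$ is a rest, block 1, another rest, and block 2. Note that $\max_t\pi_t$ is bounded independently of $N$.

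\emph{Transfer to Adam.} Put $\zeta(w)=c\,w[1]-w[2]=\frac12\la w,z_2-z_1\ra$. Then
\[
g(w)[2]=\zeta(w)H(w),\qquad H(w)=\int_0^1\ell''\big(\la w,(1-s)z_1+sz_2\ra\big)\,ds .
\]
The functions $H$ and $g[1]$ are positive, with $B$-Lipschitz logarithms. Let $\theta_t=(t+t_0)^{-a}$, $b_t=\theta_tH(w_t)$ and $\xi_t=\zeta(w_t)/\theta_t$, so that $g_t[2]=b_t\xi_t$. The rescaled state $X_t=(\xi_t,\,m_{t-1}[2]/b_t,\,v_{t-1}[2]/b_t^2)$ obeys the exact recursion
\[
X_{t+1}=D_t\Big(\Phi_{\pi_t}(X_t)+\big(\pi_tc\,(u_t[1]-1),0,0\big)\Big),\qquad
D_t=\operatorname{diag}\Big(\frac{\theta_t}{\theta_{t+1}},\frac{b_t}{b_{t+1}},\frac{b_t^2}{b_{t+1}^2}\Big).
\]
By Lemma~\ref{lem:one}, $\|w_{t+1}-w_t\|_\infty=O(t_0^{-a})$. Hence, as $t_0\to\infty$, we have $D_t\to I$, and $u_t[1]-\chi_t\to0$ by Lemma~\ref{lem:steady}. Both limits are uniform in $t$ and $w_0$.

Suppose a period starts at a state $(\xi,m,v)$ in the compact set
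\[
\mathcal X=\{|\xi+1|\le r,\ 0\le v\le M,\ |m|\le\alpha\sqrt v\}.
\]
Let first $t_0\to\infty$ and then $N\to\infty$. The following estimates are uniform over $\mathcal X$ and over the periods.
\begin{itemize}[leftmargin=*]
\item During the first rest, the first coordinate moves by at most $\alpha(c+1)/N+o(1)$. The initial moments are damped by the factors $\beta_1^N$ and $\beta_2^N$. So the rest ends at $E(\xi)+o(1)$.
\item From then on $t\ge N$, so $u_t[1]=1+o(1)$. By continuity, block 1 ends with first coordinate $f_1(\xi)+o(1)$ and bounded moments.
\item In the same way, the second rest ends at $E(f_1(\xi))+o(1)$.
\item Block 2 ends with first coordinate $f(\xi)+o(1)$ and third coordinate at most $M-1+o(1)$.
\end{itemize}
The inequality $|m|\le\alpha\sqrt v$ persists by Lemma~\ref{lem:one}. We can therefore fix $N$, and then $t_0$, so that every period that starts in $\mathcal X$ also ends in $\mathcal X$.

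With the cold start, $X_0=(\xi_0,0,0)$. This lies in $\mathcal X$ for all $w_0$ in the open strip $|\zeta(w_0)/\theta_0+1|<r$. For such $w_0$, the sequence $\xi_t$ is bounded, so $\zeta(w_t)\to0$. Since $h_t[1]\ge L$, Lemma~\ref{lem:align} gives $u_t[1]\to1$. Hence $w_t/S_t\to(1,c)$, and \eqref{eq:ratio} finishes the proof.\qed

\section{Technical Lemmas}
\subsection{Loss Functions and Slowly Varying Gradients}
\begin{lemma}\label{lem:loss}
The following hold for both losses.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $|\ell'(z)|\le\ell(z)\le e^{-z}$ and $\ell''(z)\ge e^{-|z|}/4$. As $z\to\infty$, each of $\ell,|\ell'|,\ell''$ is asymptotic to $e^{-z}$.
\item The functions $\log|\ell'|$ and $\log\ell''$ are $1$-Lipschitz. So any positive mixture of functions $|\ell'(\la w,z\ra)|$ or $\ell''(\la w,z\ra)$ with $\|z\|_1\le B$ has a logarithm that is $B$-Lipschitz in $w$ for $\|\cdot\|_\infty$.
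\item We have $\|h(w)-h(w')\|_1\le2B^2\|w-w'\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are immediate for the exponential loss. For the logistic loss, they follow from $|\ell'(z)|=1/(1+e^z)=1-e^{-\ell(z)}$ and $\ell''(z)=e^z/(1+e^z)^2$. For (c), differentiate along a segment. We get $\dot p[i]=p[i]\big(a_i-\sum_jp[j]a_j\big)$, where $a_i$ is the derivative of $\log|\ell'(\la w,z_i\ra)|$. By (b), $|a_i|\le B\|\dot w\|_\infty$. Thus $\|\dot h\|_1\le B\|\dot p\|_1\le2B^2\|\dot w\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:steady}
For all $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, there is $\delta_*>0$ with the following property. Let the scalars $g_0,\dots,g_t$ have a common sign $\sigma\in\{\pm1\}$, and let $|\log(g_{s+1}/g_s)|\le\delta\le\delta_*$ for $s<t$. If $(m_{-1},v_{-1})=(0,0)$, then $|u_t-\sigma\chi_t|\le C\delta$. If $(m_{-1},v_{-1})=(g_0,g_0^2)$, then $|u_t-\sigma|\le C\delta$.
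\end{lemma}
\begin{proof}
We have $|(g_{t-j}/g_t)^i-1|\le e^{2\delta j}-1$ for $i=1,2$. For small $\delta$, $\sum_{j\ge0}\beta_i^j(e^{2\delta j}-1)\le C\delta$. In the first case, this gives $m_t/g_t=1-\beta_1^{t+1}+O(\delta)$ and $v_t/g_t^2=1-\beta_2^{t+1}+O(\delta)$. The claim follows since $1-\beta_2^{t+1}\ge1-\beta_2$. The second case corresponds to the infinite history $g_s=g_0$ for $s<0$, so both ratios are $1+O(\delta)$.
\end{proof}

\subsection{Auxiliary Results}
\begin{theorem}[\citealp{hardy}]\label{thm:HL}
For nonnegative numbers $a_1,\dots,a_N$,
\[
\sum_{t=1}^N\Big(\max_{1\le j\le t}\frac1j\sum_{s=t-j+1}^ta_s\Big)^2\le4\sum_{t=1}^Na_t^2 .
\]
\end{theorem}
\begin{theorem}[\citealp{tychonoff}]\label{thm:ST}
A continuous map from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.
\end{theorem}

\end{document}
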